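# A Short Proof That Rankwise Proportional Models Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankwise proportionality asks that a jointly trained model lie, roughly, in the top $1-1/n$ fraction of all models for each of $n$ agents. The paper that introduced it states that a rankwise proportional and Pareto optimal model always exists, both for finitely many models and for measurable utilities. We give one short argument for both settings. It applies a union bound to $n$ sets that the definition already supplies, and it needs no measurability lemma, integration, or veto procedure.

We obtain (i) the discrete theorem in full, and (ii) the continuous fairness guarantee for all measurable utilities. The Pareto clause of the continuous theorem is *false as stated*, even for piecewise linear utilities on an interval. We prove it (iii) under the assumption that the original proof uses tacitly, and (iv) with no added assumption, up to a set of dominating models of arbitrarily small measure.

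## 1. Introduction

In federated learning (FL), agents with different data must settle on a single model. Their losses need not be comparable, so it is natural to judge a model by where each agent *ranks* it. Anonymous (n.d.), henceforth *the source paper*, formalizes this idea as *rankwise proportionality*. Its main result is that a rankwise proportional and Pareto optimal model exists, for finite model sets (its Theorem 3.1) and for measurable ones (its Theorem 3.2).

Rank guarantees have a long history in social choice. For finitely many alternatives, the bound $1-1/n$ follows from the proportional veto principle (Moulin, 1981) and appears in the analysis of fallback bargaining (Brams & Kilgour, 2001). Babichenko et al. (2023, Proposition 2) prove its analogue for allocations by a union bound. For a continuum of alternatives, we know of two approaches.

- *Measuring the well-ranked models.* The source paper considers the set $Z_i$ of all models whose rank for agent $i$ is at most a threshold. A lemma, containing a limiting argument, shows that $Z_i$ is measurable and large. The full proof then integrates the indicators of these sets, while the sketch applies a union bound to them.
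- *Sequential veto.* Agents take turns removing a prescribed mass of their worst remaining models (Chaudhury et al., 2024; Alamdari et al., 2024; Chooi et al., 2026). This also protects coalitions. It requires an $n$-round construction and a slack $\varepsilon$, and a further step is needed to pass from strictly preferred models to ranks that count ties.

This leads to the following question.

> *Can the measurable case be made as easy as the finite one?*

We show that it can.

**The Proof.** By the definition of the fairness threshold, each agent has an acceptable *benchmark* model such that less than a $1/n$ fraction of all models are worse. Some model is therefore at least as good as every agent's benchmark, and that model is fair (Theorem 3.1).

The ingredients are not new. For finite sets this is the classical counting argument above, and we claim no simplification of it. The benchmarks also appear in the source paper's Lemma 1, where they bound the measure of $Z_i$ from below. Our observation is that they prove the theorem directly. The sets $Z_i$, the lemma and its inner claim, the integrals, and the separate discrete proof can all be dropped.

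**The Statement.** The source paper obtains Pareto optimality by improving a fair model. This presumes that every model is weakly dominated by a Pareto optimal one. Without that assumption the conclusion can fail (Appendix A), so the continuous theorem cannot be proved exactly as printed. We make the assumption explicit, and Section 4 gives a guarantee that holds without it.

## 2. Preliminaries

**Problem Setting.** There are $n$ agents and a set $P$ of models carrying a probability measure $\mu$. Agent $i$ has a measurable utility $u_i:P\to\mathbb{R}_{\ge0}$. For $c\in P$, let
$$P_i(c)=\{\theta\in P \mid u_i(\theta)\ge u_i(c)\}.$$
This set is measurable by the definition of a measurable function.

**Definition 1.** (Pareto optimality) A model $\theta'$ *weakly dominates* $\theta$ if $u_i(\theta')\ge u_i(\theta)$ for all $i\in[n]$. It *dominates* $\theta$ if, in addition, some inequality is strict. A model is *Pareto optimal* if no model dominates it.

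## 3. Rankwise Proportionality and a Short Existence Proof

We first recall the two settings of the source paper in a common notation, and then treat them together.

### 3.1. Ranks and Benchmarks

**Discrete FL setting.** Each agent strictly orders a set $P$ of $m$ models, and her $(k+1)$-st choice has $\mathsf{rank}_i=k/m$. We take $\mu$ uniform and $u_i=1-\mathsf{rank}_i$.

**Continuous FL setting.** The set $P\subseteq\mathbb{R}^N$ has finite positive Lebesgue measure, as it must for ranks to be defined. We take $\mu$ to be normalized Lebesgue measure, and $\mathsf{rank}_i(c)=\mu(P_i(c))$.

In both settings,
$$u_i(\theta)\ge u_i(c)\quad\Longrightarrow\quad \mathsf{rank}_i(\theta)\le\mathsf{rank}_i(c). \tag{1}$$
In the continuous setting this holds because $P_i(\theta)\subseteq P_i(c)$.

**Definition 2.** (Admissible threshold) A number $\beta$ is *admissible* if every agent $i$ has a *benchmark* $c_i\in P$ with
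$$\mu(P_i(c_i))>1-1/n\qquad\text{and}\qquad \mathsf{rank}_i(c_i)\le\beta.$$

**Definition 3.** (Rankwise proportionality) A model $\theta$ is *$\beta$-rankwise proportional* if $\mathsf{rank}_i(\theta)\le\beta$ for all $i$. It is *rankwise proportional* if this holds for $\beta=\alpha$. Here $\alpha=\lceil m(1-1/n)\rceil/m$ in the discrete setting, and $\alpha$ is the least admissible number in the continuous setting.

These are exactly the thresholds in Definition 2 of the source paper, and both are admissible. The continuous one is admissible by definition. For the discrete one, let $k=\lfloor m(1-1/n)\rfloor<m$, and let $c_i$ be agent $i$'s $(k+1)$-st choice. Then $\mu(P_i(c_i))=(k+1)/m>1-1/n$ and $\mathsf{rank}_i(c_i)=k/m\le\alpha$.

### 3.2. Existence in Both Settings

**Theorem 3.1.** *In any discrete or continuous FL instance, a $\beta$-rankwise proportional model exists for every admissible $\beta$. It can be chosen Pareto optimal provided that*
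$$\text{every model is weakly dominated by a Pareto optimal model.}\tag{2}$$
*Condition (2) holds if $P$ is finite, or if $P$ is compact and the utilities are upper semicontinuous.*

*Proof.* Let $c_1,\dots,c_n$ be benchmarks for $\beta$. Each of the $n$ sets $P\setminus P_i(c_i)$ has measure less than $1/n$, so some model $\theta$ lies in none of them. Thus $u_i(\theta)\ge u_i(c_i)$ for all $i$, and (1) gives
$$\mathsf{rank}_i(\theta)\le\mathsf{rank}_i(c_i)\le\beta.$$
The same inequalities hold for every model that weakly dominates $\theta$, and under (2) one such model is Pareto optimal.

For the last assertion, fix $c\in P$. The set $\bigcap_iP_i(c)$ contains $c$ and is finite or compact, so $\sum_iu_i$ attains a maximum on it. The maximizer is Pareto optimal, since a model dominating it would lie in the same set and have a larger sum. $\square$

**Implications.** Take $\beta=\alpha$. In the discrete setting we recover Theorem 3.1 of the source paper, and $\beta=k/m$ replaces its ceiling by a floor. In the continuous setting we recover the fairness conclusion of its Theorem 3.2 with no added hypothesis, and the Pareto conclusion under (2). We never need to know that ranks are measurable, because the proof only measures sets defined by utilities.

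## 4. Guarantees When Extrema Are Not Attained

This section is not needed for the proof above. It concerns two extrema that the source paper assumes to exist: a Pareto optimal improvement, and a least admissible threshold. The proofs are in Appendix B.

### 4.1. No Pareto Optimal Improvement

Condition (2) cannot simply be deleted (Example 1). Without it, fairness can still be kept exact while efficiency is relaxed arbitrarily little. The relaxation is in the spirit of the $\varepsilon$-proportional veto core (Chaudhury et al., 2024).

**Theorem 4.1.** *In any FL instance, for every admissible $\beta$ and every $\varepsilon>0$, there is a $\beta$-rankwise proportional model whose set of dominating models has measure less than $\varepsilon$.*

### 4.2. No Least Admissible Threshold

Admissible numbers always exist. Indeed, $P$ is the union of a nondecreasing sequence of sets $P_i(c)$, so $1$ is admissible. A least one need not exist. For $u_1(\theta)=\theta$ and $u_2(\theta)=1-\theta$ on $[0,1]$, the admissible numbers are exactly those above $1/2$.

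Theorem 3.1 applies to every admissible number regardless. Their infimum can be out of reach for measurable utilities (Example 2), but compactness recovers it.

**Theorem 4.2.** *Suppose that $P$ is compact and the utilities are upper semicontinuous. Let $\alpha^*$ be the infimum of the admissible numbers. Then some Pareto optimal model is $\alpha^*$-rankwise proportional.*

## 5. Conclusion

Rankwise proportional models exist because $n$ sets of measure less than $1/n$ cannot cover a probability space. With the sets taken from the benchmarks, the argument is the same for finite and measurable model sets. The two settings differ only in whether extrema are attained, and exact Pareto optimality in the continuous setting requires an assumption of that kind.

## References

Alamdari, P. A., Ebadian, S., and Procaccia, A. D. Policy aggregation. *arXiv:2411.03651*, 2024.

Anonymous. Model-agnostic and fair federated learning under heterogeneous preferences. Manuscript submitted to ICML, n.d.

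Babichenko, Y., Feldman, M., Holzman, R., and Narayan, V. V. Fair division via quantile shares. *arXiv:2312.01874*, 2023.

Brams, S. J. and Kilgour, D. M. Fallback bargaining. *Group Decision and Negotiation*, 10:287–316, 2001.

Chaudhury, B. R., Murhekar, A., Yuan, Z., Li, B., Mehta, R., and Procaccia, A. D. Fair federated learning via the proportional veto core. In *ICML*, PMLR 235, pp. 42245–42257, 2024.

Chooi, J., Gölz, P., Procaccia, A. D., Schiffer, B., and Zhang, S. Finding common ground in a sea of alternatives. *arXiv:2603.16751*, 2026.

Moulin, H. The proportional veto principle. *Review of Economic Studies*, 48(3):407–416, 1981.

## A. Non-Existence for General Measurable Utilities

**Example 1.** This example refutes the Pareto clause of the source paper's Theorem 3.2. Like Proposition 3.3 of Chooi et al. (2026) for the veto core, it uses an endless chain of unanimous improvements. Here, in addition, $P$ is compact and convex, the threshold $\alpha$ exists, and Pareto optimal models exist.

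Let $n=2$ and $P=[0,3]$. In the interior, set
$$u_1(\theta)=u_2(\theta)=\begin{cases}\theta & 0<\theta<1,\\ 1 & 1\le\theta\le2,\\ \theta-1 & 2<\theta<3.\end{cases}$$
At the endpoints, set $u_1(0)=u_2(3)=3$ and $u_1(3)=u_2(0)=0$.

For both agents, the rank is $2/3$ on $[1,2]$ and $1-\theta/3$ on $(0,1)\cup(2,3)$. Each endpoint has rank $0$ for one agent and rank $1$ for the other. The least rank above $1/2$ is therefore $\alpha=2/3$, and the rankwise proportional models are exactly those in $[1,3)$.

Each such $\theta$ is dominated by every point of $(\max\{\theta,2\},3)$. Hence no rankwise proportional model is Pareto optimal, although both endpoints are Pareto optimal.

Moving the two endpoints to $-1$ and $4$, with their utilities unchanged, gives the same failure with continuous utilities on a bounded set. Thus neither semicontinuity nor compactness can be dropped from the last assertion of Theorem 3.1.

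**Example 2.** On $P=[0,1]$, let $u_1(\theta)=\theta$ and $u_2(\theta)=1-\theta$, except that both utilities vanish at $1/2$. The two ranks are $(1-\theta,\theta)$ for $\theta\ne1/2$, and $(1,1)$ at $1/2$. The admissible numbers have infimum $1/2$, yet every model has rank above $1/2$ for some agent.

## B. Proofs for Section 4

Write $w=\sum_iu_i$.

### B.1. Proof of Theorem 4.1

Let $c_1,\dots,c_n$ be benchmarks for $\beta$, and let $F=\bigcap_iP_i(c_i)$. By the proof of Theorem 3.1, $F$ is nonempty and all its members are $\beta$-rankwise proportional. Every model dominating a given $\theta\in F$ belongs to
$$D(\theta)=\{\theta'\in F\mid w(\theta')>w(\theta)\}.$$

If $w$ attains its supremum over $F$ at $\theta$, then $D(\theta)$ is empty. Otherwise, choose $\theta_1,\theta_2,\ldots\in F$ with $w(\theta_k)$ increasing to that supremum, which may be infinite. The measurable sets $D(\theta_k)$ decrease to the empty set, so $\mu(D(\theta_k))<\varepsilon$ for large $k$. $\square$

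### B.2. Proof of Theorem 4.2

Consider all sets $P_i(c)$ of measure greater than $1-1/n$, over all agents $i$ and models $c$. They are compact, and those belonging to one agent are nested. Any finite intersection of them thus reduces to at most one set per agent, and is nonempty by the union bound. By compactness, the intersection $F^*$ of all these sets is nonempty and compact.

Let $\theta$ maximize $w$ on $F^*$. A model dominating $\theta$ would lie in $F^*$ and have a larger value of $w$, so $\theta$ is Pareto optimal. For any admissible $\beta$ with benchmarks $c_i$, we have $\theta\in P_i(c_i)$, so $\mathsf{rank}_i(\theta)\le\beta$ for all $i$ by (1). Taking the infimum over $\beta$ gives $\mathsf{rank}_i(\theta)\le\alpha^*$. $\square$
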